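\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{bm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Recovering the generalized EMD from sub-tuples]{Sharp limits on recovering the generalized earth mover's distance from sub-tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The earth mover's distance (EMD) of three distributions on $[n]=\{1,\dots,n\}$ is known to be half the sum of their pairwise EMDs. We determine how far this fact extends to $d$ distributions, when one may use any function of the EMDs of the sub-tuples of size at most $k$. Let $k\geq 2$ be even (odd sizes add no information) and let $d\geq k+2$. These values determine the EMD of every $d$-tuple if and only if $n\leq\binom{k+1}{k/2}$. When $n$ is unrestricted, the least possible worst-case relative error has order $k^{-1}(1-k/d)^{1/2}$ for even $d$, and $k^{-1}(1-k/d)$ for odd $d$. If moreover $k$ and $d/k$ tend to infinity, then the best approximation factor is $1+(2\beta+o(1))/k$, where $\beta=0.2801\ldots$ is Bernstein's constant. Consequently, to recover the EMD on $n$ bins within a factor $1+\eta\leq 2$ for all $d$, sub-tuples of size $\Theta(\min\{\log n,1/\eta\})$ are necessary and sufficient.
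\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

We find the limits of an identity from \cite{e21}, where Erickson studies an earth mover's distance $\EMD_d$ among $d$ probability distributions on $[n]$. This quantity is the least total work needed to make all $d$ distributions equal. Proposition 5 of \cite{e21} states that
\begin{equation}
\label{heron}
\EMD_3(\mu_1,\mu_2,\mu_3)=\tfrac12\big(\EMD_2(\mu_1,\mu_2)+\EMD_2(\mu_1,\mu_3)+\EMD_2(\mu_2,\mu_3)\big),
\end{equation}
and it is observed there that the relationship breaks down for $d>3$. Two sequels \cite{e23,e24} treat \eqref{heron} as an analog of Heron's formula and seek its higher-dimensional form. They express $\EMD_d$ as a multiple of the sum of the pairwise EMDs, plus a correction term which must be computed from the distributions themselves. In \cite[Cor.~4.4]{e23} there is a similar formula using the sub-tuples of size $d-1$, whose correction term vanishes when $d$ is odd.

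We ask what can be done with no correction term. Suppose we know the EMD of every sub-tuple of size at most $k$, and we may combine these numbers in any way, linear or not. When do they determine $\EMD_d$, and otherwise how closely do they confine it? Sub-tuples of odd size turn out to be redundant, so we take $k\geq 2$ even and $d\geq k+2$.

Section \ref{s:example} illustrates the question with four distributions, and Section \ref{s:setup} translates it into a question about weighted subsets of $[d]$.

In Section \ref{s:exact} we prove that the sub-tuples determine $\EMD_d$ on $n$ bins precisely when
\[
n\leq \binom{k+1}{k/2}
\]
(Theorem \ref{threshold}). This threshold does not depend on $d$. Up to the threshold we give a recursive, piecewise linear formula, and beyond it we construct a counterexample for every $d\geq k+2$.

In Section \ref{s:approx} we study the best factor $R_k(d)$ within which the sub-tuples determine $\EMD_d$ when the number of bins is unrestricted. Our main theorem (Theorem \ref{main}) shows that, up to absolute constant factors,
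\[
R_k(d)-1\asymp \frac1k\Big(1-\frac kd\Big)^{1/2}\quad (d\text{ even}),\qquad\quad R_k(d)-1\asymp \frac1k\Big(1-\frac kd\Big)\quad (d\text{ odd}).
\]
It also shows that $R_k(d)-1\sim 2\beta/k$ when $k$ and $d/k$ tend to infinity, where $\beta$ is Bernstein's constant. From these results we deduce how large the sub-tuples must be for a given number of bins and a given accuracy (Corollary \ref{size}). The analytic estimates behind the main theorem are postponed to Section \ref{s:proof}.

Apart from \cite{e23,e24}, the closest earlier result that we know concerns an even number of points in the taxicab plane. For these, the least total distance to a common center equals the length of a maximum matching; see Tamir and Mitchell \cite{tm} and Fekete and Meijer \cite{fm}. This gives the positive half of Theorem \ref{threshold} for $k=2$. Our use of cuts and chains is standard in the theory of $\ell_1$-metrics \cite{dl}.

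Our question is an analog of approximate inclusion-exclusion, introduced by Linial and Nisan \cite{ln} and developed in \cite{kls,sherstov}. From that subject we borrow the reduction to polynomials of one variable by symmetrization and duality. Exact recovery from subfamilies of logarithmic size also appears in \cite{kls}, for a different counting problem. Bernstein's constant arises through a similar duality in the statistical work of Cai and Low \cite{cl}. The additional work in our setting is to find the exact number of bins, and to solve a weighted approximation problem on a finite grid for all degrees, including those close to the size of the grid.

\section{Four distributions: an example}
\label{s:example}

The EMD can be computed from cumulative sums. At each of the first $n-1$ bins, one adds up the distances from the cumulative values to their median; the EMD is the total over these bins. (We state this formally in \eqref{cumulative} below.) To avoid fractions, we use histograms of total mass $3$ in this section.

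\begin{example}
Let $n=4$, and consider the following two quadruples.
\begin{center}
\begin{tabular}{|c|c||c|c|}\hline
histogram & cumulative sums & histogram & cumulative sums\\ \hline
$\mu_1=(1,0,1,1)$ & $(1,1,2)$ & $\nu_1=(1,1,0,1)$ & $(1,2,2)$\\
$\mu_2=(0,2,0,1)$ & $(0,2,2)$ & $\nu_2=(1,0,2,0)$ & $(1,1,3)$\\
$\mu_3=(0,1,2,0)$ & $(0,1,3)$ & $\nu_3=(0,2,1,0)$ & $(0,2,3)$\\
$\mu_4=(0,0,2,1)$ & $(0,0,2)$ & $\nu_4=(0,1,1,1)$ & $(0,1,2)$\\ \hline
\end{tabular}
\end{center}
In each quadruple, every pair has EMD equal to $2$, and so every triple has EMD equal to $3$. Nevertheless,
\[
\EMD_4(\bmu)=1+2+1=\mathbf 4\qquad\text{and}\qquad \EMD_4(\bnu)=2+2+2=\mathbf 6.
\]
Hence no function of the smaller EMDs can approximate $\EMD_4$ within a factor less than $3/2$.
\end{example}

The cumulative sums above are the two familiar taxicab embeddings of four equidistant points. Each coordinate of $\bnu$ splits the four indices into two pairs, and all three such splittings occur. With only three bins there would be two coordinates, so one splitting would be missing. We will see that in general a missing splitting is what makes reconstruction possible.

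\section{The EMD of sub-tuples}
\label{s:setup}

\subsection{Definitions and notation}

Let $n\geq2$, and let $\mathcal P_n$ be the set of probability distributions on $[n]$. For real $y_1,\dots,y_d$, put $C(y_1,\dots,y_d):=\min_{a\in\mathbb R}\sum_i|y_i-a|$. Following \cite{e21}, for $\bmu=(\mu_1,\dots,\mu_d)\in\mathcal P_n^d$ we define $\EMD_d(\bmu)$ as the least expected value of $C$ over all distributions on $[n]^d$ with marginals $\mu_1,\dots,\mu_d$. We usually omit the subscript. For nonempty $T\subseteq[d]$, we write $\bmu_T:=(\mu_i)_{i\in T}$.

\begin{definition}
Two tuples $\bmu,\bnu\in\mathcal P_n^d$ are \textbf{$k$-equivalent} if $\EMD(\bmu_T)=\EMD(\bnu_T)$ whenever $|T|\leq k$. For $k,d\geq2$, we put
\[
R_k(d,n):=\sup\frac{\EMD(\bmu)}{\EMD(\bnu)}\qquad\text{and}\qquad R_k(d):=\sup_n R_k(d,n),
\]
where the first supremum is over $k$-equivalent $\bmu,\bnu\in\mathcal P_n^d$ with $\EMD(\bnu)>0$.
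\end{definition}

Thus $R_k(d,n)$ is the least $R$ for which some function $\Phi$ of the values $(\EMD(\bmu_T))_{|T|\leq k}$ satisfies $\EMD(\bmu)\leq\Phi\leq R\cdot\EMD(\bmu)$ on all of $\mathcal P_n^d$. Indeed, the best choice of $\Phi$ is the supremum of the EMD over the equivalence class. In particular, these values determine $\EMD_d$ exactly when $R_k(d,n)=1$.

Write $F_i(j):=\mu_i(1)+\cdots+\mu_i(j)$. By \cite[Prop.~3.6]{e24}, we have
\begin{equation}
\label{cumulative}
\EMD(\bmu)=\sum_{j=1}^{n-1}C\big(F_1(j),\dots,F_d(j)\big).
\end{equation}
Let $S_{j,y}:=\{i\in[d] : F_i(j)>y\}$. For fixed $j$, these sets form a chain as $y$ varies. To each $S\subseteq[d]$, with complement $S^c$, we assign the \textbf{weight}
\[
w_{\bmu}(S):=\frac12\sum_{j=1}^{n-1}\operatorname{length}\big\{y\in[0,1] : S_{j,y}\in\{S,S^c\}\big\}.
\]
We also put
\[
f_T(S):=\min\{|T\cap S|,\,|T\setminus S|\}\qquad\text{and}\qquad\langle w,f\rangle:=\sum_{S\subseteq[d]}w(S)f(S).
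\]
Taking $a$ to be a median in the definition of $C$, we see that $C(y_1,\dots,y_d)$ is the integral over $y$ of $\min\{\#\{i:y_i>y\},\#\{i:y_i\leq y\}\}$. Hence \eqref{cumulative}, applied to $\bmu_T$, gives
\begin{equation}
\label{pairing}
\EMD(\bmu_T)=\langle w_{\bmu},f_T\rangle .
\end{equation}

\subsection{What the sub-tuples measure}

A \textbf{cut function} is a real function $\varphi$ on the subsets of $[d]$ such that $\varphi(S)=\varphi(S^c)$ and $\varphi(\varnothing)=0$. For nonempty $T$, let $V_T$ be the space of cut functions which depend only on $S\cap T$. It has dimension $2^{|T|-1}-1$, and it contains $f_T$. For $U\subseteq[d]$, define
\[
\Delta_U\varphi:=\sum_{S\subseteq U}(-1)^{|S|}\varphi(S).
\]

\begin{lemma}
\label{basis}
We have $\Delta_Uf_T=0$ unless $U\subseteq T$. If $|U|=2r>0$, then $\Delta_Uf_U=2(-1)^r\binom{2r-2}{r-1}$. The functions $f_U$, where $U$ ranges over the nonempty subsets of $T$ of even size, form a basis of $V_T$.
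\end{lemma}

\begin{proof}
If $i\in U\setminus T$, then the terms indexed by $S$ and $S\cup\{i\}$ cancel in $\Delta_Uf_T$. Next,
\[
\Delta_Uf_U=\sum_{j=0}^{2r}(-1)^j\binom{2r}{j}\min\{j,2r-j\}
\]
is the difference of order $2r$ of the sequence $\min\{j,2r-j\}$. The second forward difference of this sequence is $-2$ at $j=r-1$ and $0$ elsewhere, which gives the stated value. Therefore the matrix $(\Delta_Uf_{U'})$, indexed by the nonempty even subsets of $T$, is triangular with nonzero diagonal. The $f_U$ are thus independent, and there are $2^{|T|-1}-1$ of them.
\end{proof}

By \eqref{pairing} and Lemma \ref{basis}, if $\bmu$ and $\bnu$ are $k$-equivalent with $k$ even, then
\begin{equation}
\label{known}
\langle w_{\bmu},\varphi\rangle=\langle w_{\bnu},\varphi\rangle\qquad\text{for all }\varphi\in V_T\text{ with }|T|\leq k+1.
\end{equation}
In particular, they are $(k+1)$-equivalent, as also follows from \cite[Cor.~4.4]{e23}. This is why we consider only even $k$.

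\subsection{Prescribing the weights}

All of our examples come from the following construction.

\begin{lemma}
\label{realize}
Let $v$ be a nonnegative cut function on $[d]$, and let $n>\binom{d-1}{\lfloor (d-1)/2\rfloor}$. For every sufficiently small $\lambda>0$, there exists $\bmu\in\mathcal P_n^d$ such that $w_{\bmu}(S)=\lambda v(S)$ for all $S\neq\varnothing,[d]$.
\end{lemma}

\begin{proof}
By the theorems of Sperner and Dilworth, the nonempty subsets of $[d-1]$ can be partitioned into chains $\mathcal C_1,\dots,\mathcal C_{n-1}$, some of which may be empty. For $i\in[d]$ and $j\in[n-1]$, set
\[
F_i(j):=\frac{j-1}{n-1}+2\lambda\sum_{S\in\mathcal C_j,\ i\in S}v(S).
\]
For small $\lambda$ we have $\frac{j-1}{n-1}\leq F_i(j)\leq\frac j{n-1}$, so these numbers are the cumulative sums of a distribution $\mu_i$. Since $\mathcal C_j$ is a chain, each $S\in\mathcal C_j$ equals $S_{j,y}$ for $y$ in an interval of length $2\lambda v(S)$. For all other $y$, the set $S_{j,y}$ is $\varnothing$ or $[d]$. Finally, each pair $\{S,S^c\}\neq\{\varnothing,[d]\}$ contains exactly one nonempty subset of $[d-1]$.
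\end{proof}

\section{Exact reconstruction}
\label{s:exact}

\subsection{A piecewise linear formula}

Let $|T|=2r\geq4$, and let $A\subset T$ with $|A|=r$. Define $\delta_A\in V_T$ by setting $\delta_A(S)=1$ if $S\cap T\in\{A,T\setminus A\}$, and $\delta_A(S)=0$ otherwise. Then $\Delta_T\delta_A=2(-1)^r$, so $\Delta_T$ annihilates $f_T-\binom{2r-2}{r-1}\delta_A$. It also annihilates every member of the basis in Lemma \ref{basis} except $f_T$. Hence there is a unique expansion
\[
f_T-\binom{2r-2}{r-1}\delta_A=\sum_U b_{A,U}\,f_U
\]
over the nonempty \emph{proper} subsets $U\subset T$ of even size. We put $L_A(\bmu):=\sum_Ub_{A,U}\,\EMD(\bmu_U)$.

\begin{prop}
\label{maxformula}
If $|T|=2r\geq 4$ and $n\leq\binom{2r-1}{r-1}$, then every $\bmu\in\mathcal P_n^d$ satisfies
\[
\EMD(\bmu_T)=\max_{A\subset T,\ |A|=r}L_A(\bmu).
\]
\end{prop}

\begin{proof}
By \eqref{pairing}, we have $\EMD(\bmu_T)-L_A(\bmu)=\binom{2r-2}{r-1}\langle w_{\bmu},\delta_A\rangle\geq0$. For fixed $j$, the chain of sets $S_{j,y}\cap T$ has at most one member of size $r$. Therefore $\langle w_{\bmu},\delta_A\rangle$ is positive for at most $n-1$ splittings $\{A,T\setminus A\}$. There are $\frac12\binom{2r}r=\binom{2r-1}{r-1}\geq n$ splittings, so equality holds for some $A$.
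\end{proof}

For $r=2$, one checks directly that $L_A(\bmu)=\EMD(\bmu_A)+\EMD(\bmu_{T\setminus A})$. In this case the proposition is the matching formula of \cite{tm} for four points.

\subsection{The threshold}

We now show that Proposition \ref{maxformula} cannot be extended by even one bin, whatever the form of the formula and whatever the number of distributions.

\begin{theorem}
\label{threshold}
Let $k\geq2$ be even and let $d\geq k+2$. The EMDs of the sub-tuples of size at most $k$ determine $\EMD_d$ on $\mathcal P_n^d$ if and only if $n\leq\binom{k+1}{k/2}$.
\end{theorem}

\begin{proof}
Suppose that $n\leq\binom{k+1}{k/2}$. We recover $\EMD(\bmu_T)$ for $|T|>k$ by induction on $|T|$. If $|T|$ is odd, then by Lemma \ref{basis} it is a fixed linear combination of the EMDs of smaller sub-tuples. If $|T|=2r\geq k+2$, then $\binom{2r-1}{r-1}\geq\binom{k+1}{k/2}\geq n$, so Proposition \ref{maxformula} applies.

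Now suppose that $n>\binom{k+1}{k/2}$. On the nonempty proper subsets of $[k+2]$, let $v_+$ and $v_-$ be the indicators of even and odd size, respectively. Extended by zero, these are cut functions. By Lemma \ref{realize}, we may realize them by two tuples in $\mathcal P_n^{k+2}$, with the same $\lambda$. In both tuples, take $m_j$ copies of the $j$th distribution, where, with $a:=\lfloor(d-k)/2\rfloor\geq1$,
\[
(m_1,\dots,m_{k+2}):=\begin{cases}(a,a,1,1,\dots,1),&d\text{ even},\\(a,a,2,1,\dots,1),&d\text{ odd}.\end{cases}
\]
This produces two $d$-tuples $\bmu$ and $\bnu$.

Suppose that $T\subseteq[d]$ selects $b_j$ copies of the $j$th distribution. By \eqref{pairing},
\begin{equation}
\label{difference}
\EMD(\bmu_T)-\EMD(\bnu_T)=\lambda\sum_{S\subseteq[k+2]}(-1)^{|S|}\min\Big\{\sum_{j\in S}b_j,\ \sum_{j\notin S}b_j\Big\}.
\end{equation}
If $|T|\leq k$, then some $b_j$ is zero and the terms cancel in pairs. Hence $\bmu$ and $\bnu$ are $k$-equivalent.

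For $T=[d]$, the minimum in \eqref{difference} is $(d-|z_S|)/2$, where $z_S:=\sum_{j\notin S}m_j-\sum_{j\in S}m_j$. We apply Fej\'er's integral, valid for all integers $z$, together with a product expansion:
\[
|z|=\frac1\pi\int_0^\pi\frac{1-\cos zu}{1-\cos u}\,du,\qquad\quad\sum_S(-1)^{|S|}e^{iz_Su}=(2i)^{k+2}\prod_j\sin m_ju .
\]
Since $k$ is even, the last expression is real. It follows that $\EMD(\bmu)-\EMD(\bnu)$ is a nonzero multiple of
\[
I:=\int_0^\pi\frac{\prod_j\sin m_ju}{1-\cos u}\,du.
\]
If $d$ is even, the numerator is $\sin^2(au)\sin^ku$, so $I>0$. If $d$ is odd, then
\[
I=2\int_0^\pi\sin^2(au)\,\sin^{k-2}u\,(\cos u+\cos^2u)\,du .
\]
The term with $\cos u$ integrates to zero, by the substitution $u\mapsto\pi-u$, so again $I>0$. Thus $\EMD(\bmu)\neq\EMD(\bnu)$.
\end{proof}

The first few thresholds are as follows.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$k$&2&4&6&8&10\\ \hline
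largest $n$&3&10&35&126&462\\ \hline
\end{tabular}
\end{center}
For instance, the grade distributions in \cite[\S6]{e21} have $n=5$. With five letter grades, the EMD of any number of course sections is determined by the EMDs of the pairs and quadruples of sections. For four or more sections, the pairs and triples do not suffice in general.

\section{Approximate reconstruction}
\label{s:approx}

Throughout the rest of the paper, $k\geq2$ is even, and $d\geq k+2$ unless stated otherwise. We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\subsection{Reduction to one variable}

Put
\[
D:=d/2,\qquad\Lambda:=\{1-D,\,2-D,\,\dots,\,D-1\},\qquad g(t):=\frac1{D+|t|}.
\]
If $t=|S|-D$, then $f_{[d]}(S)=D-|t|=(D^2-t^2)g(t)$. We consider the best relative approximation of $g$ on $\Lambda$ by polynomials:
\begin{equation}
\label{epsdef}
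\eps_k(d):=\min_{\deg q<k}\ \max_{t\in\Lambda}\left|\frac{q(t)}{g(t)}-1\right|.
\end{equation}
The constant $q=1/d$ shows that $\eps_k(d)\leq1/2$. By averaging $q(t)$ with $q(-t)$, we may take the optimal $q$ to be even, and so of degree at most $k-2$.

A \textbf{witness} is a nonzero even function $h:\Lambda\to\mathbb R$ such that $\sum_th(t)t^j=0$ for $0\leq j<k$. Witnesses exist, since these are $k/2$ conditions on a space of dimension $\lfloor d/2\rfloor$. Linear programming duality gives
\begin{equation}
\label{dual}
\eps_k(d)=\max_{h\text{ a witness}}\ \frac{\sum_th(t)g(t)}{\sum_t|h(t)|g(t)}.
\end{equation}
(Nothing is lost by requiring $h$ to be even: passing to the even part preserves the numerator and does not increase the denominator.)

\begin{prop}
\label{reduction}
For all $n$ we have
\[
R_k(d,n)\leq\frac{1+\eps_k(d)}{1-\eps_k(d)},
\]
with equality if $n>\binom{d-1}{\lfloor(d-1)/2\rfloor}$. In particular, the right-hand side equals $R_k(d)$.
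\end{prop}

\begin{proof}
Write $\eps=\eps_k(d)$, and let $q$ be an even optimal polynomial in \eqref{epsdef}. Define the cut function $\varphi(S):=(D^2-t^2)q(t)$, where $t=|S|-D$. Then
\begin{equation}
\label{sandwich}
(1-\eps)f_{[d]}\leq\varphi\leq(1+\eps)f_{[d]}.
\end{equation}
Since $\varphi$ is a polynomial of degree at most $k$ in $|S|$ and vanishes at $\varnothing$, it is a linear combination of the indicators $\mathbf 1[U\subseteq S]$ with $1\leq|U|\leq k$. Because $\varphi(S)=\frac12\big(\varphi(S)+\varphi(S^c)-\varphi([d])\big)$, it is therefore a linear combination of the functions
\[
\mathbf 1[U\subseteq S]+\mathbf 1[U\subseteq S^c]-1\ \in V_U,\qquad 1\leq|U|\leq k.
\]
If $\bmu$ and $\bnu$ are $k$-equivalent, then \eqref{known} and \eqref{sandwich} give
\[
(1-\eps)\EMD(\bmu)\leq\langle w_{\bmu},\varphi\rangle=\langle w_{\bnu},\varphi\rangle\leq(1+\eps)\EMD(\bnu).
\]
This proves the inequality.

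For equality, let $h$ be optimal in \eqref{dual}, scaled so that $\sum|h|g=1$. Write $h=h_+-h_-$ for its positive and negative parts. Define nonnegative cut functions by
\[
v_\pm(S):=\frac{h_\pm(t)}{(D^2-t^2)\binom d{|S|}},\qquad t=|S|-D\in\Lambda.
\]
Then $\langle v_\pm,f_{[d]}\rangle=\sum h_\pm g=(1\pm\eps)/2$.

Now let $|T|\leq k$. The function $f_T$ is a combination of the indicators $\mathbf 1[U\subseteq S]$ with $U\subseteq T$, and the average of such an indicator over the sets $S$ of size $j$ is $\binom j{|U|}/\binom d{|U|}$. Hence the average of $f_T$ over these sets is a polynomial in $j$ of degree at most $k$. It vanishes at $j=0$ and $j=d$, so it equals $(D^2-t^2)p(t)$, where $t=j-D$ and $\deg p\leq k-2$. Thus $\langle v_+-v_-,f_T\rangle=\sum_th(t)p(t)=0$. Applying Lemma \ref{realize} to $v_+$ and $v_-$ with the same $\lambda$, we obtain $k$-equivalent tuples whose EMDs have ratio $(1+\eps)/(1-\eps)$.
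\end{proof}

\begin{example}
For $k=2$ the optimal $q$ is constant, and we find $R_2(d)=(d-1)/\lceil d/2\rceil$. In particular, the example in Section \ref{s:example} is extremal. At the other end, let $d=k+2=2r$. The only witness, up to scale, is $h(j-D)=(-1)^j\binom djj(d-j)$, and so
\[
\eps_{2r-2}(2r)=\frac{2\binom{2r-2}{r-1}}{r\big(4^r-\binom{2r}r\big)}.
\]
This gives $R_4(6)=6/5$ and $R_6(8)=49/44$.
\end{example}

\subsection{The best possible factor}

Let $E_m(\psi)$ denote the error of the best uniform approximation to $\psi$ on $[-1,1]$ by polynomials of degree at most $m$. Bernstein \cite{bernstein} proved that the limit
\begin{equation}
\label{beta}
\beta:=\lim_{m\to\infty}mE_m(|x|)
\end{equation}
exists. Its value is $0.2801\ldots$; see \cite{vc}. The following estimates are proved in Section \ref{s:proof}.

\begin{prop}
\label{estimates}
Let $\rho=0$ if $d$ is even, and $\rho=1$ if $d$ is odd.
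\begin{enumerate}
\item[(a)] We have $\eps_k(d)\asymp k^{-1}(1-k/d)^{(1+\rho)/2}$.
\item[(b)] As $k\to\infty$, we have $k\,\eps_k(d)\leq\beta+o(1)$ uniformly in $d$. If also $d/k\to\infty$, then $k\,\eps_k(d)\to\beta$.
\end{enumerate}
\end{prop}

By Proposition \ref{reduction}, we have $R_k(d)-1=2\eps/(1-\eps)$ with $\eps=\eps_k(d)\leq1/2$. Our main theorem follows at once.

\begin{theorem}
\label{main}
Let $k\geq2$ be even and let $d\geq k+2$. Then
\[
R_k(d)-1\asymp\begin{cases}\dfrac1k\Big(1-\dfrac kd\Big)^{1/2},&d\text{ even},\\[2ex]\dfrac1k\Big(1-\dfrac kd\Big),&d\text{ odd}.\end{cases}
\]
As $k\to\infty$, we have $R_k(d)\leq1+(2\beta+o(1))/k$ uniformly in $d$. If also $d/k\to\infty$, then
\[
R_k(d)=1+\frac{2\beta+o(1)}k.
\]
For every $n>\binom{d-1}{\lfloor(d-1)/2\rfloor}$, the ratio $R_k(d)$ is attained by two $k$-equivalent tuples in $\mathcal P_n^d$.
\end{theorem}

For even $d$, then, the EMDs of \emph{all} proper sub-tuples can still leave a relative uncertainty of order $d^{-3/2}$. For odd $d$, the sub-tuples of size at most $d-2$ can leave an uncertainty of order $d^{-2}$, which those of size $d-1$ remove.

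\subsection{How large must the sub-tuples be?}

For $n\geq2$ and $0<\eta\leq1$, let $\kappa(n,\eta)$ be the least even $k\geq2$ such that $R_k(d,n)\leq1+\eta$ for every $d\geq 2$.

\begin{corollary}
\label{size}
We have $\kappa(n,\eta)\asymp\min\{\log n,\,1/\eta\}$. Moreover, as $n\to\infty$ and $\eta\to0$,
\[
\kappa(n,\eta)\sim\begin{cases}\log_2n&\text{if }\eta\log n\to0,\\2\beta/\eta&\text{if }\eta\log n\to\infty.\end{cases}
\]
\end{corollary}

\begin{proof}
Write $\kappa=\kappa(n,\eta)$, and recall from \eqref{known} that $R_k(d,n)=1$ when $d\leq k+1$. Since $\binom{k+1}{k/2}\asymp2^k/\sqrt k$, Theorem \ref{threshold} gives
\[
\kappa\leq\log_2n+\tfrac12\log_2\log_2n+O(1).
\]
Theorem \ref{main} gives $\kappa\lesssim1/\eta$, and also $\kappa\leq(2\beta+o(1))/\eta$ as $\eta\to0$. These are all the upper bounds.

For the lower bounds, the last statement of Theorem \ref{main} shows that
\begin{equation}
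\label{test}
\eta\geq R_\kappa(d)-1\qquad\text{whenever }\kappa+2\leq d\leq\log_2n.
\end{equation}
If $\kappa\leq\frac12\log_2n$, then $d=2\kappa$ gives $\eta\gtrsim1/\kappa$. This proves the first claim.

Now take $d=\lfloor\log_2n\rfloor$. If $\kappa\leq(1-\theta)\log_2n$ for a fixed $\theta>0$ and large $n$, then \eqref{test} bounds $\eta\log n$ below by a positive constant depending on $\theta$. This settles the case $\eta\log n\to0$. If instead $\eta\log n\to\infty$, then $\kappa\asymp1/\eta$ by the first claim. Both $\kappa$ and $d/\kappa$ therefore tend to infinity, and \eqref{test} gives $\eta\geq(2\beta+o(1))/\kappa$.
\end{proof}

\begin{remark}
By \eqref{cumulative}, the EMD is the least total taxicab distance from the $d$ cumulative vectors to a point of $\mathbb R^{n-1}$. Any finite subset of $\mathbb R^{n-1}$ can be scaled and translated into a set of cumulative vectors. Hence Theorems \ref{threshold} and \ref{main} and Corollary \ref{size} hold equally for the Fermat--Weber cost of $d$ points in $\ell_1^{n-1}$.
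\end{remark}

\begin{remark}
Our lower bounds concern relative error. The tuples in Lemma \ref{realize} are small perturbations of a single distribution, and we do not claim the same lower bounds for the additive error in the unit normalized EMD of \cite[\S5.4]{e21}. We also have not determined the order of $R_k(d,n)-1$ for every $n$ between $\binom{k+1}{k/2}$ and $\binom{d-1}{\lfloor(d-1)/2\rfloor}$.
\end{remark}

\section{Proof of Proposition \ref{estimates}}
\label{s:proof}

We will use the following classical facts, for which see \cite{devore}.
\begin{itemize}
\item (Jackson.) If $\psi\in C^1[-1,1]$, then $E_m(\psi)=o(1/m)$. If $\psi$ is $1$-Lipschitz and $m\geq1$, then convolving $\psi(\cos\theta)$ with the Jackson kernel gives a polynomial $J$ of degree at most $m$, such that $|J-\psi|\lesssim1/m$ on $[-1,1]$ and $J(\cos\theta)$ is $1$-Lipschitz in $\theta$.
\item (Chebyshev, Bernstein.) If $\deg p\leq m$ and $|p|\leq1$ on $[-1,1]$, then $|p(x)|\leq(2|x|)^m$ for $|x|\geq1$, and $|p'(x)|\leq m/\sqrt{1-x^2}$ for $|x|<1$.
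\end{itemize}

Put $G(x):=1/(1+|x|)$. Substituting $t=Dx$ in \eqref{epsdef}, we have
\begin{equation}
\label{rescaled}
\eps_k(d)=\min_{\deg q<k}\ \max_{x\in\Lambda/D}\ (1+|x|)\,|q(x)-G(x)|.
\end{equation}
Since $G$ is $1$-Lipschitz, Jackson's theorem gives
\begin{equation}
\label{jackson}
\eps_k(d)\lesssim1/k.
\end{equation}

\subsection{Witnesses as trigonometric polynomials}

Set
\[
m:=k/2,\qquad N:=\lfloor d/2\rfloor-1\geq m,\qquad s:=\sin(u/2),\qquad c:=\cos(u/2).
\]
For an even function $h$ on $\Lambda$, write $\|h\|_1:=\sum_t|h(t)|$, and define its \textbf{transform} $H(u):=\sum_th(t)e^{itu}$. The largest element of $\Lambda$ is $N+\rho/2$. Hence the transforms are exactly the functions
\[
H(u)=c^\rho P(s^2),\qquad\deg P\leq N.
\]
A nonzero $h$ is a witness if and only if $H$ vanishes to order at least $k$ at $u=0$, that is, if and only if $x^m$ divides $P(x)$.

\begin{lemma}
\label{kernel}
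There is a function $K\geq0$ on $(0,\pi]$, depending only on $d$, such that
\begin{equation}
\label{fourierdual}
\eps_k(d)\asymp d\cdot\max_{h\text{ a witness}}\ \frac1{\|h\|_1}\int_0^\pi H(u)K(u)\,du.
\end{equation}
It satisfies $K(u)\lesssim c^\rho/(d^2s^2)$ everywhere, and $K(u)\gtrsim c^\rho/(d^2s^2)$ when $s\geq1/D$.
\end{lemma}

\begin{proof}
For $y>0$, summing geometric series gives
\[
Q_y(u):=\sum_{t\in D+\mathbb Z}e^{-y|t|}e^{itu}=\frac{c^\rho\,b(y)}{2\sinh^2(y/2)+2s^2},\qquad b(y):=\begin{cases}\sinh y,&\rho=0,\\2\sinh(y/2),&\rho=1.\end{cases}
\]
In both cases $y\leq b(y)\leq\sinh y$. Define $K(u):=\int_0^\infty e^{-Dy}Q_y(u)\,dy$. Since $D\geq2$, the upper bound follows from
\[
K(u)\leq\frac{c^\rho}{2s^2}\int_0^\infty e^{-Dy}\sinh y\,dy=\frac{c^\rho}{2s^2(D^2-1)}.
\]
If $y\leq1/D\leq s$, then $\sinh(y/2)\leq y\leq s$. So for $s\geq1/D$,
\[
K(u)\geq\frac{c^\rho}{4s^2}\int_0^{1/D}ye^{-Dy}\,dy=\frac{(1-2/e)\,c^\rho}{4s^2D^2}.
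\]

Let $h$ be a witness. By Parseval's identity, $\sum_th(t)e^{-y|t|}=\frac1\pi\int_0^\pi HQ_y\,du$. Multiplying by $e^{-Dy}$ and integrating over $y>0$, we obtain $\sum_th(t)g(t)=\frac1\pi\int_0^\pi HK\,du$. (Fubini's theorem applies because $H/s^2$ is bounded.) Since $1/d\leq g\leq2/d$ on $\Lambda$, equation \eqref{dual} now gives \eqref{fourierdual}.
\end{proof}

The factor $c^\rho$ in the kernel is the source of the difference between even and odd $d$.

\subsection{The upper bound in (a)}

We show that when $k$ is close to $d$, the transform of a normalized witness is negligible outside a short interval ending at $u=\pi$. This is an instance of the decay of Lorentz's ``incomplete polynomials.''

Let $\ell:=d-k-1\geq1$ and $c_0:=\sqrt{\ell/m}$. If $c_0>1/8$, then $1-k/d>1/129$, and \eqref{jackson} is the required bound. So assume $c_0\leq1/8$. Then $m\geq64$ and $d\leq2k$, so that $c_0^2\leq4(1-k/d)$.

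Let $h$ be a witness with $\|h\|_1=1$, so that $|H|\leq1$. We can write
\[
H=(1-c^2)^m\,W(c),
\]
where $W$ is an even or odd polynomial of degree at most $2(N-m)+\rho=\ell-1$. On $[-c_0,c_0]$ we have $|W|\leq(1-c_0^2)^{-m}\leq e^{2\ell}$. By Chebyshev's bound, $|W(zc_0)|\leq(2e^2z)^\ell$ for $z\geq1$. Hence, for $c=zc_0<1$ with $z\geq4$,
\[
\frac{|H|}{s^3}=|W(c)|(1-c^2)^{m-3/2}\leq|W(c)|\,e^{-mc^2/2}\leq\big(2e^2ze^{-z^2/2}\big)^\ell\leq2e^2ze^{-z^2/2},
\]
because the quantity in parentheses is less than $1$. For $c\leq4c_0\leq1/2$, we simply have $|H|/s^3\leq2$. Since $|du|=2\,|dc|/s$, it follows that
\[
\int_0^\pi\frac{|H|\,c^\rho}{s^2}\,du=2\int_0^1\frac{|H|\,c^\rho}{s^3}\,dc\lesssim c_0^{1+\rho}\Big(1+\int_4^\infty z^2e^{-z^2/2}\,dz\Big)\lesssim c_0^{1+\rho}.
\]
By Lemma \ref{kernel}, we conclude that $\eps_k(d)\lesssim c_0^{1+\rho}/d\lesssim k^{-1}(1-k/d)^{(1+\rho)/2}$.

\subsection{The lower bound in (a)}

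We construct a witness with a nonnegative transform. Let
\[
M:=N-m+1=\lfloor(d-k)/2\rfloor\qquad\text{and}\qquad\gamma:=M/N,
\]
so that $\frac23(1-k/d)\leq\gamma\leq1$. Let $Y$ be a binomial random variable with $N$ trials and success probability $c^2$. Define
\[
B(u):=\mathbb E\max\{1-Y/M,\,0\}=\sum_{j=0}^{M-1}\Big(1-\frac jM\Big)\binom Nj(1-s^2)^j(s^2)^{N-j},\qquad H:=c^\rho B.
\]
Every term is divisible by $(s^2)^m$, so $H$ is the transform of a witness $h$. Clearly $B\geq0$, and
\begin{equation}
\label{jensen}
B\geq\mathbb E(1-Y/M)=1-c^2/\gamma.
\end{equation}

We first bound $\|h\|_1$. For $0\leq u\leq\pi$, put $z:=c/\sqrt\gamma$. Since $1-e^{-1/M}\geq1/(2M)$,
\[
B\leq\Pr(Y\leq M)\leq e\cdot\mathbb E\,e^{-Y/M}=e\big(1-c^2(1-e^{-1/M})\big)^N\leq e^{1-z^2/2}.
\]
The derivative of $B$ with respect to $c^2$ is $-\gamma^{-1}\Pr(Y'\leq M-1)$, where $Y'$ counts the successes in the first $N-1$ trials. This probability is at most $\Pr(Y\leq M)$. The derivative of $c^2$ with respect to $u$ is $-cs$, and so $|B'(u)|\leq\gamma^{-1/2}ze^{1-z^2/2}$. For either value of $\rho$, we obtain
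\[
|H|+\sqrt\gamma\,|H'|\lesssim\gamma^{\rho/2}(1+z^2)e^{-z^2/2}\lesssim\gamma^{\rho/2}e^{-z^2/4}.
\]
Since $c\geq1-u/\pi$, this gives $\int_0^\pi(H^2+\gamma H'^2)\,du\lesssim\gamma^{\rho+1/2}$. We now apply the Cauchy--Schwarz inequality and Parseval's identity, as in the Carlson--Beurling inequality:
\begin{equation}
\label{norm}
\|h\|_1^2\leq\Big(\sum_t\frac1{1+\gamma t^2}\Big)\Big(\sum_t(1+\gamma t^2)h(t)^2\Big)\lesssim\gamma^{-1/2}\cdot\gamma^{\rho+1/2}=\gamma^\rho.
\end{equation}
There are two cases.

\begin{itemize}
\item \textbf{Case 1: $d\leq5k$.} Where $c^2\leq\gamma/2$, we have $H\geq c^\rho/2$ by \eqref{jensen}, and $s\geq1/\sqrt2\geq1/D$. Since $HK\geq0$ throughout $(0,\pi]$, Lemma \ref{kernel} gives
\[
\int_0^\pi HK\,du\gtrsim\frac1{d^2}\int_0^{\sqrt{\gamma/2}}c^{2\rho}\,dc\gtrsim\frac{\gamma^{\rho+1/2}}{d^2}.
\]
By \eqref{fourierdual} and \eqref{norm}, we have $\eps_k(d)\gtrsim\gamma^{(1+\rho)/2}/d$. This is the required bound, since $d\leq 5k$.

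\item \textbf{Case 2: $d>5k$.} Let $h_0$ and $H_0$ be the witness and transform just constructed, with $2k+2$ in place of $d$. The corresponding $\gamma$ exceeds $1/2$. Thus $H_0$ is nonnegative, has integer frequencies in $[-k,k]$, and is at least $1/2$ on $[2\pi/3,\pi]$ by \eqref{jensen}. Also $\|h_0\|_1\lesssim1$ by \eqref{norm}.

Returning to the given $d$, let $a:=\lfloor N/k\rfloor$. Then $2\leq a\leq D/2$ and $a\asymp d/k$. The function $H_1(u):=c^\rho H_0(au)$ is even, has its frequencies in $\Lambda$, and vanishes to order at least $k$ at $0$. It is therefore the transform of a witness $h_1$, and $\|h_1\|_1\leq\|h_0\|_1\lesssim1$. Moreover, $H_1\geq0$ on $[0,\pi]$. On the interval $[2\pi/(3a),\pi/a]$ we have
\[
H_0(au)\geq\frac12,\qquad c\geq\frac1{\sqrt2},\qquad\frac1D\leq\frac2{3a}\leq s\leq\frac\pi{2a}.
\]
Hence $\int_0^\pi H_1K\,du\gtrsim a^{-1}\cdot a^2/d^2$, and \eqref{fourierdual} gives $\eps_k(d)\gtrsim a/d\gtrsim1/k$.
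\end{itemize}
This completes the proof of (a).

\subsection{Proof of (b)}

For the upper bound, we damp the error of approximation away from $x=0$, where the weight $1+|x|$ in \eqref{rescaled} is larger. Fix a positive integer $L$, and let $\omega(x):=(1-x^2)^L$. On $[-1,1]$ we have
\[
(1+|x|)\,\omega(x)\leq e^{|x|-Lx^2}\leq e^{1/(4L)}.
\]
The function $G(x)+|x|\omega(x)$ is $C^1$, so it is within $o(1/k)$ of a polynomial $q_1$ of degree less than $k$. Let $p$ be the best approximation to $|x|$ of degree at most $k-1-2L$, and put $q:=q_1-p\,\omega$. Then $\deg q<k$, and
\[
q-G=\big(q_1-G-|x|\omega\big)+\big(|x|-p\big)\omega.
\]
By \eqref{beta} and \eqref{rescaled}, it follows that $k\,\eps_k(d)\leq e^{1/(4L)}\beta+o(1)$ uniformly in $d$. Since $L$ is arbitrary, the upper bound is proved.

For the lower bound, we must pass from the grid to an interval. We use the following theorem of Rakhmanov \cite{rakhmanov}. Suppose that a polynomial $p$ has degree at most $j$, where $1\leq j<n'$, and that $|p|\leq1$ at the $n'$ points $-1+(2i-1)/n'$, $1\leq i\leq n'$. Then, with $r:=\sqrt{1-(j/n')^2}$,
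\[
|p(x)|\lesssim\log\frac\pi{\arctan\big((n'/j)\sqrt{r^2-x^2}\big)}\qquad\text{for }|x|<r.
\]
Our grid $\Lambda/D$ is this set of points with $n'=d-1$, scaled by $1-1/d$. Hence, for fixed $\alpha'<1$ and $d/k$ large enough, a polynomial of degree less than $k$ which is bounded by $1$ on $\Lambda/D$ is $O(1)$ on $[-\alpha',\alpha']$.

Now let $k\to\infty$ and $d/k\to\infty$. Fix $0<\alpha<\alpha'<1$; the constants in the $O$-notation below may depend on these two numbers. Let $q$ be optimal in \eqref{rescaled}, so that $|q-G|\leq\eps_k(d)$ on $\Lambda/D$. Let $J$ be the Jackson polynomial for $G$ of degree at most $k-1$.

By \eqref{jackson}, we have $q-J=O(1/k)$ on $\Lambda/D$, and so also on $[-\alpha',\alpha']$. Bernstein's inequality then gives $(q-J)'=O(1)$ on $[-\alpha,\alpha]$. Both $J$ and $G$ have Lipschitz constant $O(1)$ on $[-\alpha,\alpha]$, and hence so does $q-G$. The spacing of the grid is $2/d$, so
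\[
\max_{|x|\leq\alpha}|q(x)-G(x)|\leq\eps_k(d)+O(1/d).
\]
Finally, $G(\alpha x)+\alpha|x|$ is $C^1$ on $[-1,1]$. Therefore
\[
\alpha E_{k-1}(|x|)\leq E_{k-1}\big(G(\alpha x)\big)+o(1/k)\leq\eps_k(d)+O(1/d)+o(1/k).
\]
Multiplying by $k$ and using \eqref{beta}, we obtain $\liminf k\,\eps_k(d)\geq\alpha\beta$. Letting $\alpha\to1$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{bernstein} S.~N. Bernstein, \emph{Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es}, Acta Math. \textbf{37} (1913), 1--57.

\bibitem{cl} T.~T. Cai and M.~G. Low, \emph{Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional}, Ann. Statist. \textbf{39} (2011), 1012--1041.

\bibitem{devore} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive approximation}, Springer, Berlin, 1993.

\bibitem{dl} M.~M. Deza and M.~Laurent, \emph{Geometry of cuts and metrics}, Springer, Berlin, 1997.

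\bibitem{e21} W.~Q. Erickson, \emph{A generalization for the expected value of the earth mover's distance}, Algebr. Stat. \textbf{12} (2021); arXiv:2009.12723.

\bibitem{e23} W.~Q. Erickson, \emph{A Cayley--Menger formula for the earth mover's simplex}, arXiv:2306.12030 (2023).

\bibitem{e24} W.~Q. Erickson, \emph{Expected value and a Cayley--Menger type formula for the generalized earth mover's distance}, arXiv:2406.07972 (2024).

\bibitem{fm} S.~P. Fekete and H.~Meijer, \emph{On minimum stars and maximum matchings}, Discrete Comput. Geom. \textbf{23} (2000), 389--407.

\bibitem{kls} J.~Kahn, N.~Linial, and A.~Samorodnitsky, \emph{Inclusion-exclusion: exact and approximate}, Combinatorica \textbf{16} (1996), 465--477.

\bibitem{ln} N.~Linial and N.~Nisan, \emph{Approximate inclusion-exclusion}, Combinatorica \textbf{10} (1990), 349--365.

\bibitem{rakhmanov} E.~A. Rakhmanov, \emph{Bounds for polynomials with a unit discrete norm}, Ann. of Math. (2) \textbf{165} (2007), 55--88.

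\bibitem{sherstov} A.~A. Sherstov, \emph{Approximate inclusion-exclusion for arbitrary symmetric functions}, Comput. Complexity \textbf{18} (2009), 219--247.

\bibitem{tm} A.~Tamir and J.~S.~B. Mitchell, \emph{A maximum $b$-matching problem arising from median location models with application to the roommates problem}, Math. Programming \textbf{80} (1998), 171--194.

\bibitem{vc} R.~S. Varga and A.~J. Carpenter, \emph{On the Bernstein conjecture in approximation theory}, Constr. Approx. \textbf{1} (1985), 333--348.

\end{thebibliography}

\end{document}
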